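# Asymptotically optimal pure state estimation takes exactly $3d-1$ single-copy measurement outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gill-Massar bound (GMB) limits the average infidelity of an estimate of a $d$-dimensional pure state from $N$ copies to $(d-1)/N$, to leading order. A recent adaptive protocol based on Fisher symmetric measurements approaches this value with a total of $7d-3$ measurement outcomes. We determine the smallest possible total for single-copy measurements, in every fixed dimension $d\ge2$ and as $N\to\infty$. It is $3d-1$. With at most $3d-2$ outcomes, the infidelity averaged over all pure states exceeds the GMB by a factor that depends only on $d$, however the measurements are adapted, randomized or reused. Conversely, a randomly oriented rank-one measurement with $2d-1$ outcomes, followed by one adapted basis, attains the GMB uniformly over all pure states. Both results are asymptotic, and we do not estimate the excess factor or the rate of convergence.

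## I. Introduction

A method for estimating quantum states is judged by its accuracy and by the size of the experiment it requires. For a pure state of dimension $d$ and a sample of size $N$, the best average infidelity is asymptotically $(d-1)/N$, even with collective measurements [1–3]. This value, the Gill-Massar bound (GMB), can be reached one copy at a time. The usual strategy locates the state with a small part of the sample and spends the rest on measurements adapted to that estimate [3–5].

The size of the experiment is commonly measured by its total number of outcomes, and several thresholds for this number are known. One positive operator-valued measure (POVM) needs $2d$ outcomes to identify almost all pure states [6, 7], and nearly $4d$ to identify all of them [8]. A Fisher symmetric measurement (FSM) attains the GMB at one prescribed state and needs $2d-1$ outcomes [9]. No finite POVM is an FSM at every state [10]. Fixed measurements with $\mathcal O(d)$ outcomes come within a constant factor of the GMB [11–13], and this factor tends to one as the number of bases grows [11].

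Vargas, Delgado and Pereira [14] reach the GMB for an arbitrary pure state with one basis and three FSMs, that is, with $7d-3$ outcomes. Even the smallest POVM that identifies almost all states, followed by the smallest FSM, would use $4d-1$. To our knowledge, the only lower bound available for adaptive protocols was the count of about $2d$ that comes from the number of parameters.

Here we show that the threshold is exactly $3d-1$. The lower bound covers all single-copy protocols, including those that adapt after every copy. The matching protocol has two stages and departs from the usual strategy. Its first measurement consumes half of the sample and typically leaves two distant candidates for the state. Its second measurement is a single basis, which tells the candidates apart and supplies the missing Fisher information at both. The proofs are given in the Supplementary Material (SM).

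## II. Results

### A. Protocols and their outcomes

A *protocol* measures each of $N$ copies of $|\psi\rangle\in\mathbb C^d$ once and returns a pure state $|\hat\psi\rangle$. The POVM applied to a copy may depend, in any Borel way, on $N$, on a random seed and on all earlier results. Its elements may have any rank.

The protocol *uses at most $m$ outcomes* if, in every run, the numbers of outcomes of the distinct POVMs that it applies add up to at most $m$. This is the count used in Ref. [14]. Returning to an earlier POVM costs nothing.

Let $I=1-|\langle\hat\psi|\psi\rangle|^2$ be the infidelity. We write $\bar I(\psi)$ for its average over the seed and the results, and $\langle\bar I\rangle$ for the further average over Haar-random states.

### B. Lower bound on the number of outcomes

**Theorem 1.** *For every $d\ge2$ there is $c_d>0$ such that, for all sufficiently large $N$, every protocol that uses at most $3d-2$ outcomes satisfies*
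$$\langle\bar I\rangle\ge\frac{d-1+c_d}{N}.\tag{1}$$
*Moreover, no sequence of such protocols has $\limsup_N N\bar I(\psi)\le d-1$ for almost every $\psi$.*

The proof has three steps. First, attaining the GMB forces the measurements of a typical run to be, jointly, almost Fisher symmetric at the true state (SM, Sec. II). A POVM with fewer than $d$ outcomes can then receive only a negligible part of the sample, so at most two POVMs matter.

Second, we bound the dimension of the set of states at which one or two given POVMs are optimal (SM, Sec. III). The main point is a rigidity property of pairs. If two POVMs are jointly optimal along a curve on which the first has constant probabilities, then the curve can only point in finitely many directions, and some of those probabilities add up to exactly $1/2$.

Third, the outcomes available before the last relevant POVM is chosen are too few to place the state near such a small set (SM, Sec. IV). This step needs more than parameter counting, since $\mathcal O(\log D)$ adaptive continuous queries locate a point of $\mathbb R^D$ to any precision [15]. We use the bounded degree of the Born rule, through an argument of Kurdyka on gradients of definable functions [16].

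### C. Attaining the Gill-Massar bound with $3d-1$ outcomes

**Theorem 2.** *For every $d\ge2$ there is a sequence of randomized two-stage protocols with*
$$\lim_{N\to\infty}\ \sup_\psi\,\bigl|N\bar I(\psi)-(d-1)\bigr|=0.\tag{2}$$
*The first stage measures one rank-one POVM with $2d-1$ outcomes, and the second measures one orthonormal basis.*

Two suitably matched bases form an FSM [9]. We let the first of them also do most of the work of locating the state. Put $n=d-1$, and add to the computational basis the vectors
$$|h_1\rangle=|0\rangle+\epsilon|1\rangle,\qquad |h_j\rangle=|0\rangle-i|j-1\rangle+\epsilon|j\rangle,\quad j=2,\dots,n.\tag{3}$$
Outcome $j$ fixes the phase of the $j$-th amplitude up to a reflection. For small $\epsilon$ and most states, it also removes the reflection left by outcome $j-1$. Only the last reflection survives.

After a small generic perturbation of the vectors (3), we give them a small weight $\eta$ and normalize in the standard way [6]:
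$$A=\bigl\{G^{-1/2}|a\rangle\bigr\}_{a=0}^{n}\cup\bigl\{\eta\,G^{-1/2}|h_j\rangle\bigr\}_{j=1}^{n},\qquad G=\mathbb 1+\eta^2\sum_j|h_j\rangle\langle h_j|.\tag{4}$$
As $\eta\to0$, the Fisher information of $A$ approaches that of the computational basis, while its probabilities still single out the two candidates. We then construct a basis that matches the computational one, to any precision, at both candidates (SM, Sec. V).

### D. Estimation method

The protocol of Theorem 2 is the following.

0. Draw a Haar-random unitary and use it to define the computational basis. No copies are measured.
1. Measure the POVM (4) on $\lfloor N/2\rfloor$ copies. Use the frequencies to select a basis from a finite list, as specified in the SM, Sec. V D.
2. Measure that basis on $\lfloor N/2\rfloor$ copies. Return the pure state whose probabilities are closest, in Hellinger distance, to the frequencies of both stages.

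The parameters $\epsilon$ and $\eta$ decrease slowly with $N$.

## III. Discussion

The $7d-3$ outcomes of Ref. [14] can be reduced to $3d-1$ and no further. Optimal accuracy thus costs exactly $d-1$ more outcomes than identifying almost all pure states with one POVM, and exactly $d$ more than optimal accuracy at a known state. One adaptation reaches the minimum, so further rounds cannot save an outcome.

Our results concern fixed $d$ and $N\to\infty$. The constant $c_d$ and the schedule of the parameters come from compactness arguments, and Theorem 2 does not replace the analysis of moderate sample sizes in Ref. [14]. The random unitary serves only to turn a statement about $\langle\bar I\rangle$ into one about every state. It remains open how large $N$ must be for $3d-1$ outcomes to be useful, and whether three orthonormal bases, which have $3d$ outcomes, attain the GMB in every dimension.

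---

# Supplementary Material

## I. Fisher information

Throughout, $n=d-1$. Let $X$ be the manifold of rank-one projectors, of real dimension $2n$, with Haar probability measure $\mu$. We give it the distance $\sqrt I$, which is proportional to the Hilbert-Schmidt distance and is at most one. Tangent vectors at $\psi$ are vectors $v\in\psi^\perp$. We identify real quadratic forms on $\psi^\perp$ with symmetric matrices of size $2n$. The quantum Fisher information is then $4$, and an FSM has Fisher information $2$.

A POVM $M=\{E_a\}_{a=1}^m$ has probabilities $p^M(\psi)=(p_a)$, with $p_a=\langle\psi|E_a|\psi\rangle$. Its Fisher information is
$$C_M(v)=4\sum_a\bigl(\mathrm{Re}\langle g_a|v\rangle\bigr)^2,\tag{S1}$$
where $g_a=E_a\psi/\sqrt{p_a}$ if $p_a>0$, and $g_a=0$ otherwise. These vectors satisfy
$$|g_a\rangle\langle g_a|\le E_a,\qquad\langle g_a|\psi\rangle=\sqrt{p_a}.\tag{S2}$$
Conversely, (S2) implies that $E_a-|g_a\rangle\langle g_a|$ annihilates $\psi$, so it determines $g_a$ whenever $p_a>0$.

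The Fisher information is discontinuous where a probability vanishes. To take limits, we call any form (S1) built from vectors obeying the closed conditions (S2) a *Fisher form* of $M$ at $\psi$. Since $\sum_a\sqrt{p_a}\,g_a=\psi$ and $\operatorname{tr}C=4\sum_a(|g_a|^2-p_a)$, every Fisher form satisfies
$$0\le C\le4,\qquad\operatorname{rank}C\le m-1,\qquad\operatorname{tr}C=4n-4\sum_a\operatorname{tr}\bigl(E_a-|g_a\rangle\langle g_a|\bigr).\tag{S3}$$
The last identity contains the Gill-Massar inequality $\operatorname{tr}C\le4n$. Equality means that $E_a=|g_a\rangle\langle g_a|$ for all $a$, and then
$$4|v|^2-C(v)=C(iv)=4\sum_a\bigl(\mathrm{Im}\langle g_a|v\rangle\bigr)^2.\tag{S4}$$

We also use the following standard facts [17, 18]. Semialgebraic sets are closed under first-order definitions, and they admit semialgebraic choice functions. A semialgebraic set of dimension $f$ contains an analytic submanifold of dimension $f$, and it is a $C^1$ manifold of that dimension outside a subset of smaller dimension. In a semialgebraic family of subsets of $X$, the finite members have bounded cardinality, and the members $F$ of dimension at most $f$ satisfy
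$$\mathcal H^f(F\cap D)\le K(\operatorname{diam}D)^f\quad\text{for all }D\subset X.\tag{S5}$$
Here $\mathcal H^f$ is Hausdorff measure and $K$ depends only on the family.

## II. A necessary condition for optimality

In this section the state is Haar random. We call a sequence of protocols with $N\to\infty$ *efficient* if
$$\limsup\mathbb E\min(NI,T)\le n\quad\text{for every }T>0.$$
This holds if $\limsup N\langle\bar I\rangle\le n$. By the reverse Fatou lemma, it also holds if $\limsup N\bar I(\psi)\le n$ almost everywhere. Both parts of Theorem 1 therefore follow once we exclude efficient sequences with at most $3d-2$ outcomes.

**Lemma 1.** *Let $M_i$ be the POVM applied to copy $i$. For an efficient sequence, the matrix $\bar C=N^{-1}\sum_iC_{M_i}$, evaluated at the true state, tends to $2$ in probability.*

A statement about the mean of $\bar C$ would not be enough, because a single random basis already has mean Fisher information $2$. The next three subsections prove the lemma.

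### A. The posterior distribution

Split every POVM element into nonzero rank-one terms. Suppose that the finer outcomes are recorded, although the protocol ignores them. If $\phi_i$ is the vector recorded on copy $i$, the posterior density is proportional to $|f|^2$, where
$$f(\psi)=\prod_{i=1}^N\langle\phi_i|\psi\rangle.$$

Write $\psi=\alpha\hat\psi+\psi_\perp$ with $\psi_\perp\perp\hat\psi$, and $f=\sum_kf_k$ with $f_k$ of degree $k$ in $\psi_\perp$. Averaging over the phase of $\alpha$ removes the cross terms of $|f|^2$. Under $\mu$, the variable $I=|\psi_\perp|^2$ has law $\mathrm{Beta}(n,1)$. Its posterior law is therefore
$$\sum_{k=0}^N\pi_k\,\mathrm{Beta}(n+k,N-k+1),\qquad\pi_k=\|f_k\|^2/\|f\|^2,\tag{S6}$$
with norms in $L^2(\mu)$. In particular, we recover the known bound $\langle\bar I\rangle\ge n/(N+d)$ [1, 2].

Let $a_k$ be the mean of $\min(NI,T)$ under the $k$-th law in (S6). These laws increase stochastically with $k$, so
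$$\mathbb E\min(NI,T)\ge a_0+(a_1-a_0)\,\mathbb E(1-\pi_0).$$
As $N\to\infty$ and then $T\to\infty$, we have $a_0\to n$ and $a_1\to n+1$. Efficiency thus gives $\pi_0\to1$ in probability.

The quotient $\Phi=f/f_0$ is a polynomial in $\zeta=\sqrt N\psi_\perp/\alpha$, and
$$\int|\Phi-1|^2\,d\nu_N=\frac{1-\pi_0}{\pi_0}.$$
Here $\nu_N$ is the probability measure with density proportional to $(1+|\zeta|^2/N)^{-N-d}$. This density tends locally uniformly to the standard complex Gaussian. Since $\Phi$ is holomorphic, $\Phi\to1$ uniformly on bounded sets, in probability. By (S6), the value $|\zeta|^2=NI/(1-I)$ at the true state converges in law to a Gamma variable of mean $n$.

### B. Expansion at the true state

Now let $\psi$ be the true state, and identify $\psi^\perp$ measurably with $\mathbb C^n$. On this space define the linear forms
$$\lambda_i(v)=\frac{\langle\phi_i|v\rangle}{\sqrt N\langle\phi_i|\psi\rangle},\qquad\Lambda=\sum_i\lambda_i,\qquad\ell(v)=\frac{\sqrt N\langle\hat\psi|v\rangle}{\alpha}.$$
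Note that $\|\ell\|=|\zeta|$. For bounded $v$, the coordinate $\zeta$ of $\psi+v/\sqrt N$ is bounded in probability. Writing $f=f_0\Phi$, we obtain
$$\prod_i\bigl(1+\lambda_i(v)\bigr)=\frac{f(\psi+v/\sqrt N)}{f(\psi)}=\Bigl(1+\frac{\ell(v)}N\Bigr)^N(1+o_P(1))=e^{\ell(v)}(1+o_P(1)),$$
uniformly on each ball. With probability tending to one, the product has no zero in that ball. Taking logarithms and applying Cauchy's estimates gives, in probability,
$$\max_i\|\lambda_i\|\to0,\qquad\Lambda-\ell\to0,\qquad\sum_i\lambda_i(v)^2\to0.\tag{S7}$$

### C. From the observed outcomes to the Fisher information

Let $\mathbb E_i$ denote expectation given $\psi$, the seed and the first $i$ fine outcomes. Almost surely no fine outcome has probability zero, so completeness gives
$$\mathbb E_{i-1}\lambda_i=0,\qquad\mathbb E_{i-1}|\lambda_i(v)|^2=|v|^2/N.$$
Hence $\mathbb E\|\Lambda\|^2=n$. By (S7), $\|\Lambda\|^2$ converges in law to a variable with the same mean, so it is uniformly integrable. For every $\gamma>0$ there is then a $K$ such that, for large $N$,
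$$\Lambda=\ell\,\mathbf 1_{\|\ell\|\le K}+\Delta,\qquad\mathbb E\|\Delta\|^2\le\gamma.\tag{S8}$$

Taking martingale differences in (S8) gives $\|\lambda_i\|\le2K+\|\Delta_i\|$, with $\sum_i\mathbb E\|\Delta_i\|^2\le\gamma$. Since $\gamma$ is arbitrary, the first limit in (S7) improves to $\mathbb E\max_i\|\lambda_i\|^2\to0$.

Fix a unit vector $v$ and $\epsilon>0$. Stop the martingale $\sum_i[\lambda_i(v)^2-\mathbb E_{i-1}\lambda_i(v)^2]$ at the first index with $\|\lambda_i\|>\epsilon$. The probability that such an index exists tends to zero. Split each $\lambda_i(v)^2$ according to whether $\|\lambda_i\|\le\epsilon$. The centered small terms contribute variance at most $\epsilon^2$, and the centered large terms contribute $L^1$ norm at most $2\,\mathbb E\max_i\|\lambda_i\|^2$. The martingale therefore tends to zero in probability. With (S7), this gives
$$4\sum_i\mathbb E_{i-1}\bigl(\mathrm{Re}\,\lambda_i(v)\bigr)^2=2+2\,\mathrm{Re}\sum_i\mathbb E_{i-1}\lambda_i(v)^2\longrightarrow2.\tag{S9}$$

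It remains to undo the refinement. Given $\psi$, the seed and all the original outcomes, the fine outcomes are independent. The conditional mean of $\lambda_i(v)$ is
$$\tilde\lambda_i(v)=\frac{\langle\psi|E|v\rangle}{\sqrt N\langle\psi|E|\psi\rangle},$$
where $E$ is the original element observed on copy $i$. The form $\ell$ does not depend on the fine outcomes, so (S8) bounds the mean conditional variance of $\Lambda$:
$$\sum_i\mathbb E\|\lambda_i-\tilde\lambda_i\|^2\le\gamma.$$
The left side of (S9) exceeds $\bar C(v)=4\sum_i\mathbb E_{i-1}(\mathrm{Re}\,\tilde\lambda_i(v))^2$ by a nonnegative variable of mean at most $4\gamma$. Hence $\bar C(v)\to2$ in probability for every unit vector $v$, which proves Lemma 1. ∎

## III. States at which one or two measurements are optimal

For POVMs $A$ and $B$, a probability vector $q$ and $\epsilon\ge0$, define
$$Z_\epsilon(B)=\{\psi:\ \|C_B-2\|\le\epsilon\},$$
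$$Z_\epsilon(A,B,q)=\{\psi:\ p^A(\psi)=q,\ \|C_A+C_B-4\|\le\epsilon\}.$$
In these definitions the inequalities are required to hold for some choice of Fisher forms. The sets are compact and semialgebraic. We also put
$$b(q)=\min_{\sigma_a=\pm1}\Bigl|\sum_a\sigma_aq_a\Bigr|.$$

**Lemma 2.** *(a) $\dim Z_0(B)\le n$. (b) $\dim Z_0(A,B,q)\le1$, and this set is finite if $b(q)>0$.*

Part (a) refines the impossibility of universal FSMs shown in Ref. [10].

*Proof.* If the set in question is nonempty, (S3) shows that the POVM elements have rank at most one. Denote the vectors of $A$ by $\phi_a$ and those of $B$ by $\chi_b$. Whenever we take an analytic submanifold of the set, we shrink it so that each overlap with these vectors vanishes either identically or nowhere.

(a) The equation $C_B=2$ says that $\sum_b\langle g_b|v\rangle^2=0$ on $\psi^\perp$. Together with $\sum_b\sqrt{p_b}\,g_b=\psi$, it gives $\sum_bg_b\otimes g_b=\psi\otimes\psi$.

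Suppose that $Z_0(B)$ contains an analytic submanifold $\psi(s)$, with $s$ near $0$ in $\mathbb R^{n+1}$. Let $\Pi$ project onto the span of these states. Extend the ket and the bra of $\psi(s)$ holomorphically to a column $x(s)$ and a row $y(s)$, so that $yx=1$. Applying $\Pi\otimes\Pi$ and continuing analytically, we find
$$\sum_b\frac{\langle\chi_b|x\rangle}{y\chi_b}\,\Pi\chi_b\otimes\Pi\chi_b=x\otimes x,$$
where the identically vanishing overlaps have dropped out. This equation is invariant under $(x,y)\mapsto(cx,y/c)$.

The map $s\mapsto x(s)y(s)$ is injective near $0$ in $\mathbb C^{n+1}$, because its derivatives at $0$ are linearly independent Hermitian matrices. The condition $y(s)\propto y(0)$ consists of $n$ holomorphic equations, so it has infinitely many solutions near $0$. After rescaling, infinitely many nonzero vectors satisfy $Lx=x\otimes x$ for one linear map $L$. Contracting the second factor with $\langle j|$ shows that the coordinate $x_j$ is an eigenvalue of a fixed matrix. There are thus only finitely many such vectors, a contradiction.

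(b) Let $g_a$ and $g'_b$ be the vectors of the two Fisher forms. By (S4), the equation $C_A+C_B=4$ reads
$$\sum_a\bigl(\mathrm{Re}\langle g_a|v\rangle\bigr)^2=\sum_b\bigl(\mathrm{Im}\langle g'_b|v\rangle\bigr)^2,\qquad v\perp\psi.\tag{S10}$$
Take a smooth curve $\psi(s)$ in an analytic submanifold of $Z_0(A,B,q)$. Choose its phase and speed so that $\langle\psi|\dot\psi\rangle=0$ and $|\dot\psi|=1$. Overlaps that vanish identically do not contribute to (S10) when $v$ is a combination of $\psi$ and its derivatives. For $q_a>0$, write $\langle\phi_a|\psi(s)\rangle=\sqrt{q_a}\,e^{i\theta_a(s)}$.

First put $v=\dot\psi$. The left side of (S10) is zero because $q$ is constant. Hence every nonzero overlap $\langle\chi_b|\psi(s)\rangle$ has constant phase.

Next put $v=\ddot\psi+\psi$, which is orthogonal to $\psi$. The constant phases make the right side zero, while the left side equals $\sum_aq_a(1-\dot\theta_a^2)^2$. Therefore $\dot\theta_a=\sigma_a\in\{\pm1\}$, and
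$$\dot\psi=i\sum_a\sigma_a|\phi_a\rangle\langle\phi_a|\psi\rangle,\qquad\sum_a\sigma_aq_a=-i\langle\psi|\dot\psi\rangle=0.$$
The first equation allows only finitely many unit tangent vectors at each point, which excludes a surface. The second excludes a curve when $b(q)>0$. ∎

We need a uniform version of this lemma. Let $\mathcal H^f_\infty(Z)$ be the infimum of $\sum_j(\operatorname{diam}D_j)^f$ over countable open covers of $Z$ in $X$. For POVMs with at most $3d$ outcomes and fixed $\kappa>0$, the three quantities
$$\sup_B\mathcal H^{n+1}_\infty(Z_\epsilon(B)),\qquad\sup_{A,B,q}\mathcal H^{2}_\infty(Z_\epsilon(A,B,q)),\qquad\sup_{A,B,\ b(q)\ge\kappa}\mathcal H^{1}_\infty(Z_\epsilon(A,B,q))\tag{S11}$$
tend to zero with $\epsilon$.

Indeed, along any sequence $\epsilon\to0$ we may pass to a subsequence on which $A$, $B$ and $q$ converge. By Lemma 2, the limiting set $Z_0$ has an open cover of arbitrarily small cost. Since the vectors in (S2) are bounded and all conditions are closed, this cover eventually contains $Z_\epsilon$.

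## IV. Lower bound for adaptive protocols

### A. Exact queries

We first give the experimenter more power. A *query* is a Hermitian operator $H$, and its answer is the exact value $\langle\psi|H|\psi\rangle$.

**Lemma 3.** *Let $\psi$ be Haar random and $0\le k<2n$. Suppose that a randomized Borel algorithm makes at most $k$ adaptive queries and then names a set $Z$ with $\mathcal H^{2n-k}_\infty(Z)\le\sigma$. Then $\mathbb P(\psi\in Z)\le K\sigma$, where $K$ depends only on $d$.*

*Proof.* Fix the seed, and add trivial queries so that there are exactly $k$. Let $S$ be the set of states that belong to the set named for them. A *cell of depth $j$* is the set of states with given answers to the first $j$ queries. All cells of all algorithms belong to one semialgebraic family.

We show by downward induction on $j$ that every cell $F$ of depth $j$ satisfies
$$\mathcal H^f(S\cap F)\le K_j\sigma\qquad\text{for all integers }f\text{ with }\max(\dim F,\,2n-j)\le f\le2n.\tag{S12}$$
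For $j=k$ this follows from (S5), since $\mathcal H^f_\infty\le\mathcal H_\infty^{2n-k}$. For $j=0$ it is the lemma.

Let $j<k$, and let $h$ be the answer to the next query, viewed as a function on $F$. Let $F^\circ$ be the set of points near which $F$ is a $C^1$ manifold of dimension $f$. Its complement in $F$ has dimension less than $f$.

The critical values of $h$ on $F^\circ$ are finite in number, with a uniform bound. The corresponding level sets are cells of depth $j+1$, and we apply (S12) to them with the same $f$. Every other level set has dimension at most $f-1$, and we apply (S12) to it with $f-1$. The coarea formula gives
$$\mathcal H^f(S\cap F)\le K_{j+1}\sigma\Bigl(K+\int a(y)\,dy\Bigr),\qquad a(y)=\sup_{x\in F^\circ,\ h(x)=y}\frac1{|\nabla h(x)|}.$$
The gradient is taken along $F^\circ$, and $a=0$ on empty levels.

We bound the integral by the method of Ref. [16]. For $T>0$, choose semialgebraically a point $x(y)$ in each nonempty level of $F^\circ$ such that $1/|\nabla h(x(y))|\ge\frac12\min(a(y),T)$. Differentiating $h(x(y))=y$ gives
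$$\min(a(y),T)\le2|x'(y)|$$
for all but finitely many $y$. The curve $x$ is injective. Its image belongs to a semialgebraic family with parameters $F$, $h$ and $T$, so (S5) bounds its length uniformly. Letting $T\to\infty$ bounds $\int a$ by a constant that depends only on $d$. ∎

### B. Proof of Theorem 1

Consider a protocol that uses at most $3d-2=3n+1$ outcomes, and a run in which $\|\bar C-2\|\le\epsilon$, with $\epsilon$ small. All implicit constants depend only on $d$.

Call a POVM *large* if it has at least $d$ outcomes. By (S3), any other POVM has $\operatorname{tr}C\le4n-4$. Since $\operatorname{tr}\bar C\ge4n-2n\epsilon$, these other POVMs receive a fraction $\mathcal O(\epsilon)$ of the copies. The run therefore contains one or two large POVMs.

If there is only one, $B$, then $\|C_B-2\|=\mathcal O(\epsilon)$. The rank bound in (S3) shows that $B$ has at least $2n+1$ outcomes.

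If there are two, call them $A$ and $B$ in order of first use. Each has at most $2n$ outcomes, so each of $C_A$ and $C_B$ has a kernel. Evaluating $\bar C$ on these kernels, and using $C\le4$, shows that each POVM receives a fraction at least $1/2-\mathcal O(\epsilon)$ of the copies. Hence $\|C_A+C_B-4\|=\mathcal O(\epsilon)$.

Any number of uses of a POVM with $m$ outcomes can be simulated with $m-1$ queries. We simulate the run until $B$ is first chosen. For some $\epsilon'=\mathcal O(\epsilon)$, one of three cases occurs.

| Case | Outcomes before $B$ | Queries | Set containing $\psi$ |
|---|---|---|---|
| (i) $B$ is the only large POVM | $\le n$ | $\le n-1$ | $Z_{\epsilon'}(B)$ |
| (ii) $A$ and another POVM precede $B$ | $\le2n$ | $\le2n-2$ | $Z_{\epsilon'}(A,B,p^A(\psi))$ |
| (iii) only $A$ precedes $B$ | $\le2n$ | $\le2n-1$ | $Z_{\epsilon'}(A,B,p^A(\psi))$ |

Each row defines a query algorithm. It simulates the protocol until the first large POVM is chosen, in case (i), or the second, in cases (ii) and (iii). It then names the set in the last column. It names the empty set if that POVM never appears or if the budget of queries would be exceeded. In case (iii) it also names the empty set if $b(p^A(\psi))<\kappa$.

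By Lemma 3 and (S11), for fixed $\kappa$ the success probabilities of these algorithms tend to zero with $\epsilon$. The convergence is uniform in the protocol and in $N$.

The only event left is case (iii) with $b(p^A(\psi))<\kappa$. Here $A=\{E_a\}$ is the POVM applied to the first copy, so it is independent of $\psi$. We have $\operatorname{tr}C_A\ge4n-\mathcal O(\epsilon)$, and (S3) gives $E_a=|g_a\rangle\langle g_a|+\mathcal O(\epsilon)$.

For any choice of signs, one sign occurs at most $n$ times, and some unit vector is orthogonal to all the corresponding $g_a$. Thus $\Sigma=\sum_a\sigma_aE_a$ has $1/2\le\|\Sigma\|\le1$. By compactness, $\mu\{\psi:|\langle\psi|\Sigma|\psi\rangle|\le\kappa\}$ tends to zero with $\kappa$, uniformly over Hermitian operators with such a norm. There are at most $4^n$ choices of signs.

Choosing first $\kappa$ and then $\epsilon$, we obtain $\mathbb P(\|\bar C-2\|\le\epsilon)\le1/2$ for all such protocols and all $N$. By Lemma 1, no sequence of them is efficient. ∎

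## V. Pure state estimation with two measurements

### A. Analytical reconstruction

Write $\psi=\sum_jz_j|j\rangle$, and put $w_0=z_0$ and $w_j=z_0+iz_j$ for $j\geq1$. The vectors (3) give $\langle h_j|\psi\rangle=w_{j-1}+\epsilon z_j$. Let $z'_j$ be the reflection of $z_j$ in the line $\mathbb Rw_{j-1}$ of the complex plane. We define $\mathcal G_\epsilon$ as the set of states with
$$\mathrm{Im}(\bar w_{j-1}z_j)\ne0\quad(1\le j\le n),\qquad\bigl||z_0+iz_j|-|z_0+iz'_j|\bigr|>2\epsilon\quad(1\le j<n).$$

The first condition makes all amplitudes nonzero and gives $z_j'\ne z_j$. The difference in the second condition then vanishes only if $iz_0\in\mathbb Rw_{j-1}$. This is impossible for $j=1$. For $j\ge2$ it reads $|z_0|^2=\mathrm{Im}(\bar z_0z_{j-1})$, which defines a null set. Hence $\mu(\mathcal G_\epsilon)\to1$ as $\epsilon\to0$.

**Lemma 4.** *Let $\psi\in\mathcal G_\epsilon$. The only other state with the same values of all $|z_j|$ and $|\langle h_j|\psi\rangle|$ is the state $\psi^\sharp$ obtained by replacing $z_n$ with $z_n'$.*

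*Proof.* Let $\tilde z$ have the same values, and choose its phase so that $\tilde z_0=z_0$. Suppose that $\tilde z_l=z_l$ for $l<j$. The values $|z_j|$ and $|w_{j-1}+\epsilon z_j|$ force $\tilde z_j\in\{z_j,z'_j\}$. If $j<n$, the overlap with $h_{j+1}$ gives $\bigl||z_0+i\tilde z_j|-|z_0+iz_j|\bigr|\le2\epsilon$, which excludes $z'_j$. ∎

### B. One basis for two candidates

Let $C_0$ be the Fisher information of the computational basis.

**Lemma 5.** *For $\psi\in\mathcal G_\epsilon$ there are orthonormal bases $B_t$, with no vector orthogonal to $\psi$ or $\psi^\sharp$, such that $C_0+C_{B_t}\to4$ at both states as $t\downarrow0$.*

*Proof.* After rephasing the computational basis, the two states are
$$\psi_\pm=c\,u+s\,e^{\pm i\tau}|n\rangle,\qquad c,s>0,\quad\sin\tau\ne0,$$
where $u$ is a unit vector with positive coordinates in the span of $|0\rangle,\dots,|n-1\rangle$. Complete $u$ to a real orthonormal basis $u,y_1,\dots,y_{n-1}$ of that span. Put $\psi^\perp_\pm=-s\,u+c\,e^{\pm i\tau}|n\rangle$. For a tangent vector $v=\xi_0\psi_\pm^\perp+\sum_{k\geq1}\xi_ky_k$, we have
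$$C_0(v)=4\sum_{k=0}^{n-1}(\mathrm{Re}\,\xi_k)^2.$$

Let $\chi_0=\cos\omega\,u+\sin\omega\,|n\rangle$ and $\chi_1=-\sin\omega\,u+\cos\omega\,|n\rangle$. A direct calculation gives
$$\mathrm{Re}\bigl[\langle\psi_\pm|\chi_0\rangle\langle\chi_0|\psi_\pm^\perp\rangle\bigr]=-cs\cos2\omega+\tfrac12(c^2-s^2)\cos\tau\sin2\omega,$$
and the negative of this value for $\chi_1$. The expression is the same for both states, and it vanishes for some $\omega\in(0,\pi/2)$. For that $\omega$, all overlaps $\langle\chi_b|\psi_\pm\rangle$ have nonzero imaginary part. The two outcomes then contribute $4(\mathrm{Im}\,\xi_0)^2$ to (S1).

We complete the basis with the vectors $iy_k$. They are orthogonal to both states, so we displace them, following the idea of Ref. [5]. Let $B_t$ be the image of this basis under
$$U_t=\exp\bigl[t(|y\rangle\langle u|-|u\rangle\langle y|)\bigr],\qquad y=i\sum_ky_k.$$
Then $U_t(iy_k)=iy_k-tu+\mathcal O(t^2)$. Its overlap with either state is $-tc+\mathcal O(t^2)$. The corresponding vector in (S1) tends to $-iy_k$, and its contribution tends to $4(\mathrm{Im}\,\xi_k)^2$. The contributions of the first two outcomes are continuous at $t=0$. ∎

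### C. Arbitrary sets of candidates

States outside $\mathcal G_\epsilon$ are rare, but they must still be estimated with infidelity $\mathcal O(1/N)$. In this subsection and the next, $A$ is any rank-one POVM with $2d-1$ vectors $\phi_a$, of which every $d$ are linearly independent.

Let $Y=p^A(X)$, and let $F_q$ be the set of states with $p^A(\psi)=q$. For a basis $B$, put
$$P=(p^A,p^B),\qquad R_B=2\operatorname{tr}(C_A+C_B)^{-1},$$
with $R_B=\infty$ if the matrix is singular. We say that $B$ *resolves* $q\in Y$ *at level* $c<\infty$ if no vector of $B$ is orthogonal to a state of $F_q$, the map $p^B$ is injective on $F_q$, and $R_B<c$ on $F_q$.

**Lemma 6.** *There are constants $L_d$ and $K_d\ge d$, independent of $A$, with the following properties.*

*(a) Every $F_q$ has at most $L_d$ points.*

*(b) Every $q\in Y$ is resolved at some level by some basis. If all entries of $q$ are positive, the level can be taken to be $K_d$.*

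*(c) If $B$ resolves $q$ at level $c$, it does so on a neighborhood $U$ of $q$ in $Y$. Moreover, there is a $K$ such that*
$$I(\psi,\psi')\le K|P(\psi)-P(\psi')|^2\qquad\text{for all }\psi'\text{ and all }\psi\text{ with }p^A(\psi)\in U.\tag{S13}$$

*Proof.* (a) The complex matrices $\rho$ of rank at most one with $\langle\phi_a|\rho|\phi_a\rangle=q_a$ form an affine variety containing $F_q$. If this variety were unbounded, rescaling would give a nonzero matrix $|x\rangle\langle y|$ with $\langle\phi_a|x\rangle\langle y|\phi_a\rangle=0$ for all $a$. Then $x$ or $y$ would be orthogonal to $d$ of the vectors, which is impossible. This is the complement property of Ref. [19]. A bounded complex affine variety is finite, and finite members of a semialgebraic family have bounded cardinality.

(b) Call a form $C\ge0$ on $\psi^\perp$ *admissible* if its kernel contains no complex line. The form $C_A$ is always admissible. Indeed, at least $d$ outcomes have positive probability, and $C_A(v)=C_A(iv)=0$ makes $v$ orthogonal to their vectors.

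If $C$ is admissible, a real basis $k_1,\dots,k_r$ of its kernel is independent over $\mathbb C$. The Gram-Schmidt process gives an orthonormal basis $y_1,\dots,y_n$ of $\psi^\perp$ with $\langle y_j|k_j\rangle>0$ for $j\le r$, and $\langle y_j|k_l\rangle=0$ for $l<j$. Let $B$ be an orthonormal basis of the real span of $\psi,y_1,\dots,y_n$, with no vector orthogonal to $\psi$. Then $C_B(v)=4\sum_j(\mathrm{Re}\langle y_j|v\rangle)^2$, which is positive definite on the kernel of $C$.

The determinant of $C+C_B$ is thus a nonzero real rational function on the unitary group. Hence $C+C_B>0$ for almost every basis. Almost every basis also distinguishes two given states and has no vector orthogonal to a given state. Since $F_q$ is finite, this proves the first claim.

If $q$ has positive entries, then $C_A(v)+C_A(iv)=4|v|^2$ on $F_q$, by (S4). The nonnegative forms with this property are admissible and make up a compact set. For a Haar-random basis, the probability that $2\operatorname{tr}(C+C_B)^{-1}\ge K$ is upper semicontinuous in $C$, and it decreases to zero as $K\to\infty$. By Dini's theorem the convergence is uniform. Choose $K_d$ so that this probability is below $1/L_d$, and take a union bound over $F_q$.

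(c) The map $P$ is an immersion at each point of $F_q$, because $C_A+C_B>0$ there. If (S13) failed for every $U$ and $K$, compactness would give violating pairs converging to states $\psi\in F_q$ and $\psi'$ with $P(\psi)=P(\psi')$. Then $\psi'=\psi$, which contradicts the immersion property. Thus (S13) holds, and it gives injectivity on nearby fibers.

Nearby fibers lie close to $F_q$, so no vector of $B$ is orthogonal to their states. Finally, $R_B$ is upper semicontinuous, because the terms of (S1) with $p_a>0$ are continuous and the other terms can only add information. ∎

### D. Error analysis

**Lemma 7.** *Let $0<\delta<1$, and let $O$ be the set of states $\psi$ for which some basis resolves $p^A(\psi)$ at level $n+\delta$. There are protocols that measure $A$ and then one basis, with*
$$\limsup_{N\to\infty}N\langle\bar I\rangle\le n+2\delta+K_d\,\mu(X\setminus O).\tag{S14}$$

*Proof.* We first specify the second basis. Partition $\mathbb R^{2d-1}$ into coordinate cubes $D$ of side $r$. Let $D^+$ be the compact set of points of $Y$ within distance $r$ of $D$. By Lemma 6 and compactness, there is a level $K_A\ge K_d$ such that, for all small $r$, each $D^+$ is resolved at level $K_A$ by a single basis.

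Assign to $D$ a basis that resolves all of $D^+$ at the lowest possible of the three levels $n+\delta$, $K_d$ and $K_A$. If $D^+$ is empty, assign any basis. As $r\to0$, the cube containing $p^A(\psi)$ eventually has level $n+\delta$ for every $\psi\in O$, and level at most $K_d$ for almost every $\psi$. By dominated convergence, we can fix $r$ so that the Haar average of the level is at most the right side of (S14).

Measure $A$ on $N'=\lfloor N/2\rfloor$ copies. Then measure, on $N'$ further copies, the basis assigned to the cube $D$ that contains the observed frequencies. Only finitely many cubes can occur. Let $\hat P$ collect the frequencies of both stages, and let $\hat\psi$ minimize $|\sqrt{P(\hat\psi)}-\sqrt{\hat P}|$, with square roots taken entrywise.

Put $e=|\sqrt{\hat P}-\sqrt{P(\psi)}|$. The definition of $\hat\psi$ gives $|P(\hat\psi)-P(\psi)|\le4e$. By Hoeffding's inequality, $p^A(\psi)\in D^+$ except with exponentially small probability, uniformly in $\psi$. On that event (S13) gives $I\le16Ke^2$, with one constant $K$ for all cubes. The inequality $(\sqrt{\hat p}-\sqrt p)^2\le(\hat p-p)^2/p$, applied to the outcomes with $p>0$, gives $\mathbb Ee^2\le(3d-1)/N'$. Therefore $N\bar I(\psi)$ is bounded uniformly in $N$ and $\psi$.

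For almost every $\psi$, the vector $p^A(\psi)$ has positive entries and lies in the interior of a cube. Up to an exponentially small probability, the second basis is then a fixed basis $B$, and all entries of $P(\psi)$ are positive. Let $J$ be the differential of $\sqrt P$ at $\psi$, so that $4J^{\mathsf T}J=C_A+C_B$. The error $v$ of the estimate in local coordinates is $\mathcal O(e)$, and linearizing the minimization gives
$$v=(J^{\mathsf T}J)^{-1}J^{\mathsf T}\bigl(\sqrt{\hat P}-\sqrt{P(\psi)}\bigr)+o(e).$$

By the multinomial central limit theorem, $\sqrt{N'}(\sqrt{\hat P}-\sqrt{P(\psi)})$ tends to a centered Gaussian vector, whose covariance on the range of $J$ is $1/4$. Hence $\sqrt{N'}\,v$ tends to a centered Gaussian vector with covariance $(C_A+C_B)^{-1}$. Since $\mathbb Ee^4=\mathcal O(N^{-2})$, the second moments also converge. Thus $N\bar I(\psi)\to R_B(\psi)$, which is below the level of the cube. Dominated convergence proves (S14). ∎

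### E. Proof of Theorem 2

Fix $\epsilon>0$ and $0<\delta<1$. Choose positive weights $\eta_\nu\to0$ and vectors $h_j^\nu\to h_j$ such that every $d$ of the vectors $|0\rangle,\dots,|n\rangle,h_1^\nu,\dots,h_n^\nu$ are linearly independent. Equation (4) defines POVMs $A_\nu$ to which Lemmas 6 and 7 apply, and $G_\nu\to\mathbb 1$.

Let $\psi\in\mathcal G_\epsilon$, and let $\psi_\nu$ be any state with the same $A_\nu$ probabilities as $\psi$. The factor $\eta_\nu$ cancels from these equalities. Every limit point of $\psi_\nu$ therefore has the same values as $\psi$ in Lemma 4, so it is $\psi$ or $\psi^\sharp$.

Along a convergent subsequence, $C_{A_\nu}$ at $\psi_\nu$ tends to $C_0$ at the limit point. Indeed, the first $d$ terms of (S1) converge because no amplitude of the limit vanishes, and the remaining terms are $\mathcal O(\eta_\nu^2)$.

By Lemma 5, there is a basis $B$ with $2\operatorname{tr}(C_0+C_B)^{-1}<n+\delta$ at both $\psi$ and $\psi^\sharp$, and with no vector orthogonal to them. For large $\nu$, the bound $R_B<n+\delta$ and the absence of orthogonal vectors then hold on the whole fiber of $p^{A_\nu}$ through $\psi$. This fiber is finite, so a small generic perturbation of $B$ also separates its points.

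Hence $\psi$ belongs to the set $O_\nu$ of Lemma 7 for all large $\nu$. It follows that
$$\limsup_\nu\mu(X\setminus O_\nu)\le1-\mu(\mathcal G_\epsilon).$$

The constant $K_d$ does not depend on the POVM. Taking $\delta$ and $\epsilon$ small and then $\nu$ large therefore brings the right side of (S14) arbitrarily close to $n$. If these choices vary slowly enough with $N$, we obtain $\limsup N\langle\bar I\rangle\le n$. The bound after (S6) then gives $N\langle\bar I\rangle\to n$.

Finally, rotate both measurements and the estimate by the same Haar-random unitary. This leaves the number of outcomes equal to $(2d-1)+d=3d-1$, and it makes $\bar I(\psi)=\langle\bar I\rangle$ for every $\psi$. ∎
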